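# End-to-End Delay Bounds for Packet-Level Arrival Curves in FIFO Sink Tandems, and When They Are Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** IEEE TSN and IETF DetNet limit the number of packets that a source may send. Mohammadpour, Stai and Le Boudec used this information to bound the delay at one FIFO node with known service curve and line rate. We extend their bound to a sink tandem: a line of $H$ store-and-forward FIFO nodes, crossed entirely by the flow of interest, where other flows may join at any node and stay until the last. The bound holds for arbitrary unbounded service curves.

Suppose that no service curve is steeper than its line rate. Then the bound is the exact worst-case delay whenever the flows that enter before the last node have a common maximum packet length. Otherwise it exceeds the worst case by at most an explicit term, which for rate-latency curves is less than one maximum packet time, at the guaranteed rate, per hop. There are tandems where the bound is smaller, by a factor arbitrarily close to $H$, than every sum of per-node bounds and every bound based on the derived bit-level arrival curves.

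For unequal maximum packet lengths, we give the exact worst-case delay when the service curves are rate-latency and all flows enter at the first node. The exact problem is NP-hard if either of these two conditions is dropped.

## I. Introduction

A time-sensitive network must guarantee an end-to-end delay to each of its flows. Network calculus [1], [2] derives such guarantees from arrival curves, which constrain the sources, and service curves, which describe the nodes. Arrival curves traditionally count bits, whereas the traffic specifications of IEEE Time-Sensitive Networking (TSN) and IETF Deterministic Networking (DetNet) count packets. Mohammadpour, Stai and Le Boudec [3] showed that converting packets into bits loses information. Their main theorem bounds the delay at a FIFO node directly from packet-level arrival curves, and they establish tightness when the service curve is $c$-Lipschitz, $c$ being the line rate.

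That theorem concerns one node. Adding it up along a path is pessimistic, because a packet cannot in general meet the worst case of every node. The exact multi-node results for FIFO networks [4], [5] avoid this loss, but they treat traffic as a fluid and so discard the packet-level information.

Our main result is an end-to-end bound for sink tandems that avoids both losses (Theorems 1 and 2). A sink tandem models, for instance, a daisy chain of switches that collects traffic for a controller. For Lipschitz service curves, the bound is exact if the flows that enter before the last node have the same maximum packet length, and it has an explicit additive error otherwise. The service curves need not be convex, and the actual packet lengths may vary. For $H=1$ the condition on lengths is void, and we recover the bound and the tightness theorems of [3], with a correction at plateaus of the service curve.

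The method counts traffic backwards from the packet of interest. For every amount of traffic that may separate an earlier packet from it, we bound the time at which that earlier packet reaches each node. A single execution then meets all these bounds simultaneously, up to the additive error.

We also study unequal maximum packet lengths. If all flows enter at the first node and the service curves are rate-latency, we obtain the worst-case delay explicitly (Theorem 3). Without the first condition, the problem is NP-hard for two constant-rate links. Without the second, it is strongly NP-hard (Theorem 4).

Section II discusses earlier work and Section III sets out the model. Section IV contains the bound and its tightness, and Section V treats unequal packet lengths. Section VI compares the bound with existing approaches, Section VII gives numerical examples, and Section VIII concludes. Proofs are in the appendices.

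## II. Related Works

The use of the line rate to improve a delay bound goes back to [6], for rate-latency service curves. The extension to packet-level arrival curves and general service curves is [3], our starting point. Our Lemma 1 comes from these two papers. More recently, Jiang gave a packet delay bound in terms of the upper pseudo-inverse of a service curve [7], and studied the output and superposition of flows that follow the TSN specification [8]. These delay bounds concern one system described by one service curve.

For fluid FIFO networks, Lenzini, Martorini, Mingozzi and Stea [4] obtained the exact worst-case delay in sink trees with token-bucket flows and rate-latency nodes. In their worst case, servers are as slow as possible, and each cross flow places its burst just ahead of the bit of interest. The execution in our Theorem 2 adapts this idea to packets. Bouillard and Stea [5] handle feed-forward networks, with piecewise-linear concave arrival curves and convex service curves, by a mixed-integer program of exponential size. Upper bounds that account for line shaping are given in [9] and [10]. These works cover more topologies than we do. They do not cover staircase arrival curves, and store-and-forward operation must be modelled separately, for example by a delay of one maximum transmission time per link [11].

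The trajectory approach of Martin and Minet [12] does work with packets. It bounds the delay of sporadic flows by following busy periods backwards along the path. The formulas of our Corollary 1 and Theorem 3 have a similar shape, but they apply to service-curve nodes and are proved exact.

Finally, computing exact worst-case delays is known to be NP-hard in feed-forward fluid networks with arbitrary multiplexing [13]. Our hardness results concern FIFO lines and are caused by packet lengths.

## III. System Model and General Prerequisite

### A. System Model

There are $H$ nodes in a line, each as in [3]. Node $h$ has a FIFO queue, and simultaneous arrivals may be queued in any order. A packet selected for transmission is sent at rate $c_h$ without preemption. It arrives at node $h+1$, as a whole, when its last bit leaves node $h$. Constant propagation delays would simply add to all our results.

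The flows of a finite set $\mathcal F_h$ enter at node $h$ and cross nodes $h,\dots,H$. For $h\ge2$ this set may be empty. Flow $i$ has maximum packet length $L_i$, an integer number of bits. It may send packets of this length, and possibly shorter ones. We call $L_i$ the *nominal length* of every packet of flow $i$.

At a given node, packets are numbered in queue order. Packet $k$ has length $l_k>0$, arrives at $A_k$, starts transmission at $Q_k$, and leaves at $D_k=Q_k+l_k/c_h$. Let $\mathcal A(t)$ and $\mathcal D(t)$ count the bits received and transmitted strictly before $t$. Node $h$ offers a service curve $\beta_h$: for every $t$ there is $s\le t$ with

$$\mathcal D(t)\ge \mathcal A(s)+\beta_h(t-s). \tag{1}$$

Service curves are wide-sense increasing and unbounded, with $\beta_h(0)=0$. A rate-latency curve is $\beta_h(t)=R_h[t-T_h]^+$.

A *trace* is any execution that starts from an empty network and respects these rules and the arrival curves of Section III-C. The *tagged packet* belongs to a flow $f\in\mathcal F_1$ and has length $l\le L_f$. Unless stated otherwise, time $0$ is its arrival time at node 1, so other times may be negative. We write $W(l)$ for the supremum of its end-to-end delay over all traces, and $W_f=\sup_l W(l)$.

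### B. Pseudo-inverse Functions

For a wide-sense increasing function $w$ on $[0,\infty)$, let $w^+$ be its right limit, and let

$$w^\downarrow(x)=\inf\{t\ge0: w(t)\ge x\},\qquad w^\uparrow(x)=\sup\{t\ge0: w(t)\le x\},$$

with $\inf\emptyset=\infty$. For $t\ge0$,

$$w^\downarrow(x)\le t\iff x\le w^+(t). \tag{2}$$

A service curve $\beta$ is $c$-Lipschitz if $\beta(t+s)\le\beta(t)+cs$ for all $s,t\ge0$. It is then continuous, and for $x,y\ge0$,

$$\beta(\beta^\uparrow(x))=x,\qquad \beta^\uparrow(x+y)\ge\beta^\uparrow(x)+y/c. \tag{3}$$

The inequality holds because $\beta(\beta^\uparrow(x)+y/c)\le x+y$.

We call the tandem *Lipschitz* if every $\beta_h$ is $c_h$-Lipschitz. For rate-latency curves this means $R_h\le c_h$.

### C. Packet-level Arrival Curves

At its entry node, flow $i$ has a packet-level arrival curve $\alpha_i$: every closed interval of length $t\ge0$ contains at most $\alpha_i^+(t)$ of its packets. As in [3], $\alpha_i$ is integer-valued, wide-sense increasing, sub-additive and left-continuous, with $\alpha_i(0)=0$ and $\alpha_i^+(0)\ge1$.

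The TSN/DetNet rule of at most $K$ packets per interval of duration $\tau$ has two readings [3]:

- With a *sliding interval*, it is equivalent to the curve $K\lceil t/\tau\rceil$.
- With *fixed intervals* of unknown offset, it implies the curve $K\lceil t/\tau\rceil+K$ for $t>0$, but is not equivalent to it.

### D. Additional Definitions

The nominal traffic that can enter at node $h$ in a closed interval of length $t$ ending with the arrival of the tagged packet, that packet excluded, is at most

$$w_h(t)=\sum_{i\in\mathcal F_h}L_i\,\alpha_i^+(t)-L_f\,1_{\{h=1\}}. \tag{4}$$

Consider the lengths $L_i$ of the flows that cross node $h$. Let $\Lambda_h$ be their maximum and $\delta_h$ their greatest common divisor. Let $X_h$ be the set of their non-negative integer combinations, and let $X_0=\{0\}$.

## IV. End-to-End Delay Bounds for Packet-Level Arrival Curves

We first recall how late one node can serve its packets. Part (i) below is [6, Lemma 1 and Eq. (4)]. Part (ii) is the construction behind the tightness proofs of [3] and [6].

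**Lemma 1.** *Consider one node with service curve $\beta$ and line rate $c$.*

*(i) Every packet $k$ satisfies*

$$Q_k\le\max_{m\le k}\Big\{A_m+\beta^\uparrow\Big(\sum_{j=m}^{k-1}l_j\Big)\Big\}. \tag{5}$$

*(ii) If $\beta$ is $c$-Lipschitz, then for any finite input, equality in (5) for all $k$ defines a feasible schedule that satisfies (1).*

The proof is in Appendix B-A. We call a node that follows the schedule in (ii) *lazy*.

Let the tagged packet have index $n$ at node $h$. The *position* $x_k$ of a packet $k\le n$ is the total nominal length of packets $k,\dots,n-1$. Thus $x_k\in X_h$ and $x_n=0$. We bound the arrival time of a packet with position $x$ by $p_h(x)$, and its departure time by $d_h(x)$. Set $d_0(0)=0$ and, for $h=1,\dots,H$ and $x\in X_h$,

$$p_h(x)=\max_{y\in X_{h-1},\ y\le x}\ \min\big\{d_{h-1}(y),\ d_{h-1}(0)-w_h^\downarrow(x-y)\big\}, \tag{6}$$

$$d_h(x)=\sup_{z\in X_h}\big\{p_h(x+z)+\beta_h^\uparrow(z)\big\}+\frac{\ell_h(x)}{c_h}. \tag{7}$$

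Here $\ell_h(0)=l$, and $\ell_h(x)=\min(x,\Lambda_h)$ for $x>0$. The value $-\infty$ is allowed. Define $\Delta(l)=d_H(0)$. If some $d_h(0)$ is $+\infty$, the recursion stops and $\Delta(l)=\infty$.

**Theorem 1.** *In a sink tandem with arbitrary service curves and packet-level arrival curves as in Section III:*

*(i) a packet of length $l$ of a flow $f\in\mathcal F_1$ has end-to-end delay at most $\Delta(l)$;*

*(ii) every packet of $f$ has end-to-end delay at most $\Delta(L_f)$.*

The proof is in Appendix B-B. Equation (6) splits a position into traffic from the previous node and traffic that has just joined. Equation (7) applies Lemma 1.

**Example.** For $H=1$ we have $p_1(x)=-w_1^\downarrow(x)$. Since $w_1(t)\in X_1$, (2) gives

$$\Delta(l)=\sup_{t\ge0}\big\{\beta_1^\uparrow(w_1(t))-t\big\}+l/c_1. \tag{8}$$

This is [3, Theorem 1], except that the formula printed there has $\beta_1^\downarrow$ in place of $\beta_1^\uparrow$. The two agree unless $w_1$ takes a value at which $\beta_1$ has a plateau. In that case the upper pseudo-inverse can be necessary. For instance, take a single flow that sends one packet per long interval to a rate-latency node. Its packet may wait for $T_1=\beta_1^\uparrow(0)$, whereas $\beta_1^\downarrow(0)=0$.

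To state how close $\Delta(l)$ is to the worst case, let

$$\gamma_h=\sup_{x\ge0}\big\{\beta_h^\uparrow(x+\Lambda_h-\delta_h)-\beta_h^\uparrow(x)\big\}. \tag{9}$$

For a rate-latency curve, $\gamma_h=(\Lambda_h-\delta_h)/R_h$.

**Theorem 2.** *In a Lipschitz sink tandem,*

$$W(l)\ \le\ \Delta(l)\ \le\ W(l)+\sum_{h=1}^{H-1}\gamma_h. \tag{10}$$

*In particular, if the flows that enter at nodes $1,\dots,H-1$ have the same maximum packet length, then $W(l)=\Delta(l)$ for every $l$, and $W_f=\Delta(L_f)$.*

*These statements remain true if some flows must obey a fixed-interval constraint and $\Delta$ is computed from the arrival curves that this constraint implies.*

The proof is in Appendix B-C. It uses lazy nodes, and sources that are greedy backwards in time from the arrival of the tagged packet.

For identical rate-latency nodes, and more generally for non-increasing rates, the recursion reduces to one supremum per node.

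**Corollary 1.** *Let all flows have maximum packet length $L$. Let the service curves be rate-latency, with $R_h\le c_h$ and $R_1\ge\dots\ge R_H$. Put $u_0=0$ and*

$$u_h=\sup_{t\ge0}\Big\{\frac1{R_h}\sum_{j=1}^h w_j(t+u_{j-1})-t\Big\}. \tag{11}$$

*If these numbers are finite, then $W_f=u_H+\sum_{h=1}^H(T_h+L/c_h)$.*

The proof is in Appendix B-D. For general curves, a stability condition makes the computation finite.

**Proposition 1.** *Assume, for all $h$ and $t$, that*

$$\sum_{i\in\mathcal F_h}L_i\alpha_i^+(t)\le B_h+r_ht,\qquad \beta_h(t)\ge R_h[t-T_h]^+,\qquad \rho_h:=\sum_{j\le h}r_j<R_h.$$

*Define $\sigma_1=B_1$ and*

$$\sigma_{h+1}=\sigma_h+\rho_h\Big(T_h+\frac{\Lambda_h}{c_h}\Big)+B_{h+1},\qquad Z_h=\frac{\sigma_h+\rho_hT_h}{1-\rho_h/R_h}.$$

*Restricting (7) to $z\le Z_h$ gives a finite value $\Delta'(l)$ with $W(l)\le\Delta'(l)\le\Delta(l)$. It is computed with $O(HJ^2)$ arithmetic operations and evaluations of $w_h^\downarrow$ and $\beta_h^\uparrow$, where $J=1+\sum_hZ_h/\delta_H$.*

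The proof is in Appendix B-E. Theorems 1 and 2 therefore hold for $\Delta'$ as well.

## V. Flows with Different Maximum Packet Lengths

When maximum lengths differ, the order of the packets matters: a long packet holds back those behind it at every store-and-forward hop. We first solve this ordering problem when all flows enter at node 1 and the service curves are rate-latency.

For $t\ge0$, let $\mathcal L(t)$ be the list containing $\alpha_i^+(t)-1_{\{i=f\}}$ copies of $L_i$ for each flow $i$. Its sum is $w_1(t)$. Let $\mu_1(t)\ge\mu_2(t)$ be its two largest entries, a missing entry counting as $0$.

Put $C(a,b)=\sum_{h=a}^{b-1}1/c_h$. Call a pair of nodes $(a,b)$ *admissible* if $a\le b$ and $R_a\le R_b$. For such a pair, let

$$\xi=C(1,a),\qquad \eta=\Big[C(a,b)+\frac1{R_b}-\frac1{R_a}\Big]^+,$$

$$\Psi_{a,b}(t)=\frac{w_1(t)}{R_a}+\mu_1(t)\max(\xi,\eta)+\mu_2(t)\min(\xi,\eta)+L_f\,C(b,H+1). \tag{12}$$

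**Theorem 3.** *Let all flows enter at node 1, with arbitrary maximum packet lengths and packet-level arrival curves. Let the service curves be rate-latency with $R_h\le c_h$. Then*

$$W_f=\sum_{h=1}^HT_h+\sup_{t\ge0}\ \max_{(a,b)\ \mathrm{admissible}}\big\{\Psi_{a,b}(t)-t\big\}. \tag{13}$$

The proof is in Appendix B-F. In the worst case, one long packet leads the others up to node $a$, where they queue. A second one holds back the tagged packet from node $a$ to node $b$.

Unless P = NP, neither assumption of Theorem 3 can be removed while keeping an efficient exact solution.

**Theorem 4.** *Deciding whether $W_f$ is at least a given rational number is*

*(i) NP-hard for $H=2$, with $\beta_h(t)=c_ht$ and a single flow entering at node 2;*

*(ii) strongly NP-hard when $H$ is part of the input, all flows enter at node 1, and the nodes are identical, with a convex Lipschitz service curve of two linear pieces.*

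*Both statements hold even if every flow has a constant packet length and sends at most one packet per sliding interval.*

The proof is in Appendix B-G. By (ii), unless P = NP, no pseudo-polynomial algorithm can eliminate the error term of (10) in general.

## VI. Comparison of the Different Bounds

When $\Delta$ is exact, no bound valid for our model is smaller. For arbitrary packet lengths, we can still compare it with all the fluid methods at once.

In the *fluid model* of the tandem, flow $i$ has bit-level arrival curve $L_i\alpha_i$, and node $h$ is a fluid FIFO server with service curve $\beta_h$ and output rate at most $c_h$. For $h<H$, store-and-forward operation is represented by a delay of up to $\Lambda_h/c_h$ after node $h$.

**Proposition 2.** *In a Lipschitz sink tandem, $\Delta(L_f)$ is at most the worst-case delay of flow $f$ in the fluid model.*

The proof is in Appendix B-H. Replacing the curves by concave or convex approximations only enlarges the set of fluid behaviours. Hence $\Delta(L_f)$ never exceeds what the methods of [4], [5], [9], [10] give for this model.

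At a single rate-latency node, the gain of packet-level over bit-level information is at most one packet time at the guaranteed rate [3]. Over a path with general service curves, it can be a factor that grows with the number of hops.

**Proposition 3.** *For every $H$ and $\varepsilon>0$, there is a Lipschitz tandem with one sliding-interval flow in which each of the following is at least $(H-\varepsilon)\Delta(L_f)$:*

*(i) the sum of the exact worst-case delays of the $H$ nodes;*

*(ii) the exact worst-case end-to-end delay when $\alpha_f$ is replaced by the bit-level arrival curve $L_f\alpha_f$, with the same line rates and the same range of packet lengths.*

The proof is in Appendix B-I. In the example, a limit on the number of packets also limits the number of nodes at which a burst can cause a long wait.

## VII. Numerical Illustration

Both examples use $c_h=1$ Gb/s and rate-latency curves with $T_h=12.5\ \mu$s. Unless stated otherwise, $R_h=500$ Mb/s. Up to rounding, these are the class A parameters of [3, Section VIII-A].

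### A. A daisy chain

Take $H=7$. One flow enters at each node and sends at most one packet of $L=1000$ bytes per sliding interval of $125\ \mu$s. Then $L/R_h=16\ \mu$s and $L/c_h=8\ \mu$s. Every supremum in (11) is attained at $t=0$, so $u_h=16(h-1)\ \mu$s.

| Approach | Delay ($\mu$s) |
|---|---|
| Bound (8) at every node | $\ge 479.5$ |
| Any sum of per-node bounds | $\ge 359.5$ |
| Fluid sink-tree formula [4], with token buckets | $301.0$ |
| Corollary 1 (exact) | $239.5$ |

The first row is $\sum_h(20.5+16(h-1))$, which even ignores the growth of burstiness along the line. For the second row, let $h-1$ packets reach node $h\ge2$ back to back, the tagged one last, and let the new flow's packet arrive just ahead of it. A lazy node then delays the tagged packet by $20.5+8h\ \mu$s. The third row is $135.5+125(1.128^7-1)$.

The exact delay is 20% below the fluid bound and at least 33% below any sum of per-node bounds.

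### B. Unequal packet lengths

Take $H=5$ and $R_3=250$ Mb/s. The five class A flows of [3] enter at node 1. Their maximum lengths are 1442, 185, 537, 414 and 350 bytes, and each sends one packet per period of at least 4 ms.

For the first flow, (13) is maximal at $t=0$ and $a=b=3$, which gives $W_f=153.25\ \mu$s. Applying (8) to the concatenation of the five service curves and four store-and-forward delays gives $167.73\ \mu$s.

## VIII. Conclusion

We extended the packet-level delay bound of [3] from one node to sink tandems. For Lipschitz service curves, the bound is exact under a common maximum packet length and has an explicit additive error otherwise. With unequal lengths, the worst case has an explicit formula when the nodes are rate-latency and no flow joins, and is NP-hard to compute in general. Our results do not cover flows that leave the line early. Traffic from side branches is represented only by its arrival curves at the point where it joins.

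## Appendix A. Technical Prerequisites

**Lemma 2.** *Let $\alpha$ be a packet-level arrival curve. Place one packet at each finite time $\alpha^\downarrow(k)$, $k\ge1$. Then $[0,t]$ contains exactly $\alpha^+(t)$ packets. This sequence and its mirror image in time both conform to $\alpha$.*

*Proof.* The count follows from (2). By left-continuity, $[0,s)$ contains $\alpha(s)$ packets. For $s\ge0$, the interval $[s,s+t]$ therefore contains $\alpha^+(s+t)-\alpha(s)$ packets, which is at most $\alpha^+(t)$ by sub-additivity. There are no packets before time $0$. Finally, the constraint on closed intervals is invariant under time reversal. ∎

Suppose now that all flows enter at node 1, so that packets have the same index at every node. Let $n$ be the tagged packet. A *chain* is a sequence $m_0\le m_1\le\dots\le m_H=n$. Its *span* is $t=A_n-A_{m_0}$, measured at node 1, and its *value* is

$$\sum_{h=1}^H\Big(\beta_h^\uparrow(z_h)+\frac{l_{m_h}}{c_h}\Big)-t,\qquad\text{where } z_h=\sum_{k=m_{h-1}}^{m_h-1}l_k. \tag{14}$$

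Node $h$ is a *stop* of the chain if $m_{h-1}<m_h$. The next lemma is the usual max-plus expansion of a tandem [2].

**Lemma 3.** *If all flows enter at node 1, the delay of the tagged packet is at most the largest value of a chain. Equality holds if the tandem is Lipschitz and all nodes are lazy.*

*Proof.* Apply (5) to packet $m_H=n$ at node $H$. The arrival time of packet $m_{H-1}$ there is its start time at node $H-1$ plus $l_{m_{H-1}}/c_{H-1}$. Repeat down to node 1. For lazy nodes every step is an equality. ∎

## Appendix B. Proofs of Theorems and Propositions

### A. Proof of Lemma 1

(i) Apply (1) at $t=Q_k$, where $\mathcal D(t)=\sum_{j<k}l_j$. For the resulting $s$, let $m-1$ packets arrive strictly before $s$. Since $\mathcal A(s)\le\mathcal D(t)$, we have $m\le k$. Moreover $s\le A_m$ and $\beta(Q_k-s)\le\sum_{j=m}^{k-1}l_j$. This gives (5).

(ii) The term $m=k$ gives $Q_k\ge A_k$, and (3) gives $Q_{k+1}\ge Q_k+l_k/c$. So the schedule is feasible.

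Fix $t$. If all packets have left by $t$, then (1) holds with $s=t$. Otherwise let $k$ be the first packet with $D_k>t$, so that

$$\mathcal D(t)=\sum_{j<k}l_j+c[t-Q_k]^+.$$

Let $m$ attain the maximum in (5), and put $s=\min(t,A_m)$. Then $\mathcal A(s)\le\sum_{j<m}l_j$ and $t-s\le(Q_k-A_m)+[t-Q_k]^+$. By the Lipschitz property and (3),

$$\beta(t-s)\le\sum_{j=m}^{k-1}l_j+c[t-Q_k]^+.$$

Adding the bounds on $\mathcal A(s)$ and $\beta(t-s)$ gives (1). ∎

### B. Proof of Theorem 1

Assume $\Delta(l)<\infty$ and fix a trace. We show by induction on $h$ that every packet $k\le n$ at node $h$ satisfies

$$A_k\le p_h(x_k),\qquad D_k\le d_h(x_k).$$

*Arrivals.* Let $h\ge2$. Among packets $k,\dots,n$, those that come from node $h-1$ are consecutive there and end with the tagged packet. Let $y$ be the position, at node $h-1$, of the first of them. Then $y\le x_k$, and the induction hypothesis gives

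$$A_k\le d_{h-1}(y),\qquad A_n\le d_{h-1}(0).$$

For $h=1$ these inequalities hold with $y=0$.

The packets among $k,\dots,n-1$ that enter the tandem at node $h$ have total nominal length $x_k-y$ and arrive in $[A_k,A_n]$. Hence $x_k-y\le w_h(A_n-A_k)$. For $h=1$, this uses that the tagged packet is itself one of the packets of $f$ in this interval. By (2),

$$A_k\le d_{h-1}(0)-w_h^\downarrow(x_k-y).$$

Therefore $A_k\le p_h(x_k)$.

*Departures.* Lengths are at most nominal lengths, so Lemma 1 gives an index $m\le k$ with $Q_k\le A_m+\beta_h^\uparrow(z)$, where $z=x_m-x_k\in X_h$. Also $A_m\le p_h(x_k+z)$ and $l_k\le\ell_h(x_k)$. Hence $D_k\le d_h(x_k)$.

Taking $h=H$ and $k=n$ proves (i). The right-hand sides of (6) and (7) are non-decreasing in $d_{h-1}$, $p_h$ and $l$. So $\Delta$ is non-decreasing, which proves (ii). ∎

### C. Proof of Theorem 2

The left inequality in (10) is Theorem 1. For the right one, put $\Gamma_h=\gamma_1+\dots+\gamma_h$ and $\Gamma_0=0$. We may assume $\Gamma_{H-1}<\infty$.

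In Steps 1 and 2, every $\alpha_i$ is bounded. Then $p_h(x)=-\infty$ for large $x$, and all $d_h(0)$ are finite.

**Step 1: the trace.** We construct it node by node. Let $\theta_h$ be the arrival time of the tagged packet at node $h$, with $\theta_1=0$. It depends only on the nodes before $h$.

Each flow $i\in\mathcal F_h$ sends a packet of length $L_i$ at every finite time $\theta_h-\alpha_i^\downarrow(k)$, $k\ge1$. For flow $f$, the packet with $k=1$ is the tagged one and has length $l$. The tagged packet is queued last at every node, and all nodes are lazy.

By Lemmas 1 and 2 this is a trace. Moreover, the untagged packets that enter the tandem at node $h$ during $[\theta_h-t,\theta_h]$ have total length exactly $w_h(t)$.

**Step 2: comparison with the recursion.** For $x\in X_h$, consider the last packet at node $h$ whose position is at least $x$. Let $\hat p_h(x)$ and $\hat d_h(x)$ be its arrival and departure times, or $-\infty$ if there is no such packet. Put $\hat d_0(0)=0$, so that $\theta_h=\hat d_{h-1}(0)$. We prove by induction that

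$$\hat p_h\ge p_h-\Gamma_{h-1},\qquad \hat d_h(0)\ge d_h(0)-\Gamma_{h-1},\qquad \hat d_h\ge d_h-\Gamma_h, \tag{15}$$

the last inequality being needed only for $h<H$. It holds for $h=0$.

*First inequality.* Take $y\in X_{h-1}$ with $y\le x$, and let

$$s=\min\{\hat d_{h-1}(y),\ \theta_h-w_h^\downarrow(x-y)\}.$$

Suppose $s>-\infty$. During $[s,\theta_h]$, node $h$ receives at least $y$ untagged bits from node $h-1$, and at least $x-y$ from the flows of $\mathcal F_h$. The first packet that arrives at or after $s$ thus has position at least $x$, so $\hat p_h(x)\ge s$. Using $\hat d_{h-1}\ge d_{h-1}-\Gamma_{h-1}$ and maximizing over $y$ gives the first inequality.

*Second and third inequalities.* Take $x,z\in X_h$ with $\hat p_h(x+z)>-\infty$. Let $k$ and $m$ be the last packets with positions at least $x$ and at least $x+z$, respectively. Then $m\le k$. Put $v=x_m-x_k$. Untagged packets have their nominal length and the node is lazy, so

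$$\hat d_h(x)\ge\hat p_h(x+z)+\beta_h^\uparrow(v)+l_k/c_h. \tag{16}$$

If $x=0$, then $k=n$, $l_k=l$ and $v\ge z$. Taking the supremum over $z$ gives the second inequality, and hence the third at $x=0$.

If $x>0$, then $k<n$ and $x_k-l_k=x_{k+1}<x$. Both $x_{k+1}$ and $x$ are multiples of $\delta_h$, so $x_k\le x+l_k-\delta_h$. It follows that $v\ge z-l_k+\delta_h$. By (9) and (3),

$$\beta_h^\uparrow(v)+\gamma_h\ \ge\ \beta_h^\uparrow(v+\Lambda_h-\delta_h)\ \ge\ \beta_h^\uparrow(z+\Lambda_h-l_k)\ \ge\ \beta_h^\uparrow(z)+\frac{\Lambda_h-l_k}{c_h}.$$

Substituting into (16),

$$\hat d_h(x)\ge\hat p_h(x+z)+\beta_h^\uparrow(z)+\Lambda_h/c_h-\gamma_h.$$

Since $\ell_h(x)\le\Lambda_h$, the supremum over $z$ gives the third inequality.

The tagged packet therefore has delay $\hat d_H(0)\ge\Delta(l)-\Gamma_{H-1}$.

**Step 3: unbounded arrival curves.** Apply Steps 1 and 2 to the curves $\min(\alpha_i,N)$, $N\ge1$. These are again sub-additive and left-continuous, and their traces conform to the curves $\alpha_i$.

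As $N$ grows, each value $w_h^\downarrow(x)$ computed from the truncated curves is non-increasing. By (2), it eventually equals the untruncated value. Sums, finite minima and suprema commute with increasing limits. By induction on $h$, the truncated values of $p_h(x)$ and $d_h(x)$ thus increase to the untruncated ones. This proves (10) when $\Delta(l)<\infty$. If $h$ is the first index with $d_h(0)=\infty$, the same argument on nodes $1,\dots,h$ gives $W(l)=\infty$.

Under a common maximum length, $\Lambda_h=\delta_h$ and so $\gamma_h=0$ for all $h<H$. This gives exactness.

**Step 4: fixed intervals.** We use the perturbation of [3, Theorem 3]. For a fixed-interval flow with parameters $(\tau,K)$, Step 1 sends up to $2K$ packets at $\theta_h$ and up to $K$ at each time $\theta_h-j\tau$, $j\ge1$. Send the packets with $k>K$ earlier by $\varepsilon\in(0,\tau)$. Every interval $[\theta_h+j\tau,\theta_h+(j+1)\tau)$, $j\in\mathbb Z$, then contains at most $K$ packets, as required.

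In Step 2, it suffices to replace $\theta_h-w_h^\downarrow(x-y)$ by $\theta_h-w_h^\downarrow(x-y)-\varepsilon$. This loses at most $\varepsilon$ per node in (15). Let $\varepsilon\to0$. ∎

### D. Proof of Corollary 1

By Theorem 2, $W_f=\Delta(L)$. For $l=L$ we have $\ell_h\equiv L$. Adding a constant to $d_{h-1}$ adds the same constant to $p_h$ and $d_h$. We may therefore set aside the constants $T_h+L/c_h$, and replace (7) by

$$d_h(x)=\sup_{z\in X_h}\{p_h(x+z)+z/R_h\}.$$

Let $V_h(t)=\sum_{j\le h}w_j(t+u_{j-1})\in X_h$, and

$$\Phi_h(x)=\sup\{(V_h(t)-x)/R_h-t:\ t\ge0,\ V_h(t)\ge x\}.$$

We prove by induction that $d_h(V_h(t))\ge-t$ for all $t\ge0$, that $d_h\le\Phi_h$, and that $d_h(0)=u_h$. These hold for $h=0$, with $V_0=0$ and $R_0=R_1$.

Choosing $y=V_{h-1}(t)$ in (6) gives $p_h(V_h(t))\ge-t$. Hence $d_h(V_h(t))\ge-t$. Also $d_h(0)\ge V_h(t)/R_h-t$ for all $t$, so $d_h(0)\ge u_h$.

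Next let $s<p_h(x)$. By (6), (2) and the induction hypothesis, there are $y$ and $t'\ge0$ with

$$x-y\le w_h(u_{h-1}-s),\qquad V_{h-1}(t')\ge y,\qquad s<\frac{V_{h-1}(t')-y}{R_{h-1}}-t'.$$

For $t=\max(t',-s)$ we get $V_h(t)-x\ge V_{h-1}(t)-y\ge0$. We claim that $s\le(V_h(t)-x)/R_h-t$. If $t=-s$ this is immediate. If $t=t'$ it follows from $R_h\le R_{h-1}$.

Thus $p_h\le\Phi_h$. Since $\Phi_h(x+z)+z/R_h\le\Phi_h(x)$, also $d_h\le\Phi_h$. In particular $d_h(0)\le\Phi_h(0)=u_h$. ∎

### E. Proof of Proposition 1

Fix a trace. Let $S(k,j)$ be the total nominal length of packets $k,\dots,j$ at node $h$. We show by induction on $h$ that, for $k\le j$,

$$S(k,j)\le\sigma_h+\rho_h(A_j-A_k). \tag{17}$$

This holds for $h=1$. Assume it at node $h$. Given $k$, let $m$ attain the maximum in (5), and put $z=S(m,k-1)$. Then

$$A_k\le Q_k\le A_m+T_h+z/R_h. \tag{18}$$

For $j\ge k$, it follows that

$$A_j-A_m\le D_j-D_k+\Lambda_h/c_h+T_h+z/R_h.$$

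Apply (17) to $S(m,j)=z+S(k,j)$ and use $\rho_h<R_h$. This gives

$$S(k,j)\le\sigma_h+\rho_h(T_h+\Lambda_h/c_h)+\rho_h(D_j-D_k).$$

Adding the flows of $\mathcal F_{h+1}$ proves (17) at node $h+1$.

By (17) and (18), $z\le\sigma_h+\rho_h(T_h+z/R_h)$, that is, $z\le Z_h$. The proof of Theorem 1 uses only such values of $z$, so $W(l)\le\Delta'(l)$. Monotonicity of the recursion gives $\Delta'(l)\le\Delta(l)$.

The restricted computation involves only multiples of $\delta_H$ up to $\sum_hZ_h$. There are at most $J$ of them, and each maximum has at most $J$ terms. ∎

### F. Proof of Theorem 3

**Upper bound.** Consider a chain with span $t$ in any trace. Its value is $\sum_hT_h+V-t$, where

$$V=\sum_h\big(z_h/R_h+l_{m_h}/c_h\big).$$

By Lemma 3, it suffices to find an admissible pair with $V\le\Psi_{a,b}(t)$. Replace all lengths in $V$ by nominal lengths, which can only increase it. The lengths of packets $m_0,\dots,n-1$ then form a sublist of $\mathcal L(t)$. Each of these packets is counted in exactly one $z_h$, and that $h$ is a stop.

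If there is no stop, then $V=L_fC(1,H+1)\le\Psi_{1,1}(t)$.

Otherwise let $a$ be a stop with the smallest rate, and let $a=j_0<j_1<\dots<j_q$ be the stops from $a$ on. Then $m_h=n$ for $h\ge j_q$. For $1\le r\le q$, the packet $\pi_r=m_{j_{r-1}}$ equals $m_h$ for $j_{r-1}\le h<j_r$, and is counted in $z_{j_r}$. Put

$$\kappa_r=C(j_{r-1},j_r)+\frac1{R_{j_r}}-\frac1{R_a}\ \le\ C(j_{r-1},j_r).$$

Let $\mu$ be the largest length among packets $m_0,\dots,m_{a-1}$. For packets other than the $\pi_r$, bound the factor $1/R_h$ by $1/R_a$. We obtain

$$V\le\frac{w_1(t)}{R_a}+\mu\,C(1,a)+\sum_{r=1}^q l_{\pi_r}\kappa_r+L_f\,C(j_q,H+1).$$

If no $\kappa_r$ is positive, then $V\le\Psi_{a,a}(t)$. Otherwise let $r^*$ be the last index with $\kappa_{r^*}>0$. Put $b=j_{r^*}$ and $\mu'=\max_rl_{\pi_r}$. The pair $(a,b)$ is admissible, and

$$\sum_rl_{\pi_r}\kappa_r\le\mu'\big(C(a,j_{r^*-1})+\kappa_{r^*}\big)=\mu'\eta.$$

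Since $m_{a-1}<\pi_r<n$, the numbers $\mu$ and $\mu'$ are the lengths of two different untagged packets. Hence

$$\mu\xi+\mu'\eta\le\mu_1(t)\max(\xi,\eta)+\mu_2(t)\min(\xi,\eta).$$

As $b\le j_q$, we conclude that $V\le\Psi_{a,b}(t)$.

**Lower bound.** Fix $t\ge0$. Here the tagged packet has length $L_f$ and arrives at time $t$, and all nodes are lazy. Flow $i$ sends packets of length $L_i$ at the times $\alpha_i^\downarrow(k)$, $1\le k\le\alpha_i^+(t)$. These times lie in $[0,t]$, and the first is $0$.

Postponing the last packet of a flow preserves conformance. Postpone the last packet of $f$ to $t$, tag it, and queue it last. The other packets have the lengths in $\mathcal L(t)$, and every chain has span at most $t$. By Lemma 3, it suffices to produce, for each admissible pair, such a trace and a chain with $V\ge\Psi_{a,b}(t)$.

If $\mathcal L(t)$ is empty, the only chain has $V=\Psi_{1,1}(t)\ge\Psi_{a,b}(t)$. Assume from now on that the list is not empty.

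For $a=b$, queue first an untagged packet of length $\mu_1(t)$. It can be chosen as the first packet of its flow. Let $m_h$ be this packet for $h<a$, and let $m_h=n$ for $h\ge a$. Then $V=\Psi_{a,a}(t)$.

For $a<b$, two situations reduce to the case just treated:

- If $\eta=0$, then $\Psi_{a,b}(t)\le\Psi_{a,a}(t)$.
- If the list has a single entry, then $w_1(t)=\mu_1(t)$ and $\mu_2(t)=0$. So $\Psi_{a,b}(t)\le\Psi_{a,a}(t)$ if $\xi\ge\eta$, and $\Psi_{a,b}(t)\le\Psi_{b,b}(t)$ otherwise.

In the remaining situation, choose two different untagged packets $\pi,\pi'$ with

$$l_\pi\xi+l_{\pi'}\eta=\mu_1(t)\max(\xi,\eta)+\mu_2(t)\min(\xi,\eta).$$

If $\pi'$ belongs to $f$, admissibility gives $l_{\pi'}\eta\le L_fC(a,b)$, and again $\Psi_{a,b}(t)\le\Psi_{a,a}(t)$.

Otherwise take $\pi$ to be the first packet of its flow and $\pi'$ the last packet of its flow. If they belong to the same flow, that flow has at least two packets, so they remain different. Queue $\pi$ first. Postpone $\pi'$ to $t$ and queue it immediately before the tagged packet. The chain with $m_h=\pi$ for $h<a$, $m_h=\pi'$ for $a\le h<b$, and $m_h=n$ for $h\ge b$ has $V=\Psi_{a,b}(t)$. ∎

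### G. Proof of Theorem 4

**(i)** PARTITION is NP-complete [14]: given positive integers $s_1,\dots,s_q$ with sum $2B$, is there a subset with sum $B$? Put

$$\tau=2B+2,\qquad P=2\tau,\qquad F=\tau+1,\qquad S=P+2\tau-2,$$

and let $c_1=1$, $c_2=2$. The flows entering at node 1 have packet lengths $2s_1,\dots,2s_q$, $P$ and $2$, the last being flow $f$. These lengths sum to $S$, and $P$ is the largest. Each of these flows has sliding interval $4S$. The flow entering at node 2 has packet length $F$ and sliding interval $\tau$.

We show that $W_f\ge S+(P+F+1)/2$ if and only if the subset exists.

*Suppose that it exists.* Release one packet of each flow of node 1 at time $0$. Queue first the items outside the subset, then the packet of length $P$, then the items of the subset, and finally the tagged packet. The packet of length $P$ reaches node 2 at $S-\tau$, and the tagged packet at $S$.

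Release packets of length $F$ at $S-\tau$ and at $S$, both ahead of the tagged packet. The latter then leaves no earlier than

$$S-\tau+\frac{P+\tau+2F}{2}=S+\frac{P+F+1}{2}.$$

*Suppose that it does not exist.* By (5), every delay at node 1 is at most $S$. At node 2, consider packets $m,\dots,n$ and put $t=A_n-A_m$ and $j=\lfloor t/\tau\rfloor$. Let $U$ be the total length of those that come from node 1. By (5), twice the delay at node 2 is at most the maximum over $m$ of

$$G=U+(j+1)F-2t.$$

The packets counted in $U$ entered node 1 within an interval of length $t+S$. We show that $G\le P+F$ in each of three cases.

- *Case $t\ge3S$.* Here $U\le S+(t+S)/4$. Since $\tau\ge4$, also $jF\le5t/4$. Thus $G\le F+5S/4-t/2<F$.
- *Case $t<3S$ and $j\ge2$.* Each flow contributes at most one packet to $U$, so $U\le S$. With $t\ge j\tau$, we get $G\le P+F+(2-j)(\tau-1)\le P+F$.
- *Case $t<3S$ and $j\le1$.* Again each flow contributes at most one packet to $U$. Let $y$ be the total length of these packets, the first excepted. Then $U\le P+y$, and $y\le t$ because $c_1=1$. From $t\ge\max(y,j\tau)$ we get $G\le P+F+j-|y-j\tau|$. This exceeds $P+F$ only if $j=1$ and $y=\tau$. In that case $y$ includes the tagged packet and excludes the packet of length $P$. The remaining lengths sum to $2B$, which gives a subset of the $s_i$ with sum $B$, a contradiction.

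Hence $W_f\le S+(P+F)/2$.

**(ii)** 3-PARTITION is strongly NP-complete [14]: given $3H$ integers $s_i\in(B/4,B/2)$ with sum $HB$, can they be split into $H$ groups with sum $B$?

Use one flow with packet length $s_i$ for each $i$, and a flow $f$ with packet length $1$. All have sliding interval $\tau=4(HB+1)$. Every node has line rate $2HB$ and service curve $\beta(t)=\max(t/2,\ t-B)$, so that

$$\beta^\uparrow(x)=x+\min(x,B).$$

If the groups exist, release them one after the other at time $0$, followed by the tagged packet. There is a chain with span $0$ and all $z_h=B$. By Lemma 3, $W_f\ge2HB$.

Suppose that they do not exist, and consider any chain. Its transmission terms in (14) sum to at most $1/2$. Let $t$ be its span and $j=\lfloor t/\tau\rfloor$.

If $j\ge1$, then $\sum_h\beta^\uparrow(z_h)\le2(j+1)(HB+1)\le t$, so the value is at most $1/2$.

If $j=0$, the $z_h$ are sums of disjoint sets of items. Then $\sum_hz_h\le HB$, and some $z_h$ is at most $B-1$. Hence $\sum_h\beta^\uparrow(z_h)\le2HB-1$.

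In both cases the value is at most $2HB-1/2$, so $W_f<2HB$. All numbers in the reduction are polynomial in $H$ and $B$. ∎

### H. Proof of Proposition 2

As in Step 3 of Appendix B-C, we may assume bounded arrival curves. Take $l=L_f$. Use the sources of Step 1 there, but with $\theta_h=d_{h-1}(0)$.

Let fluid node $h$ have input $\mathcal A_h$ and output

$$\mathcal D_h(t)=\inf_{s\le t}\{\mathcal A_h(s)+\beta_h(t-s)\},$$

followed, for $h<H$, by the constant delay $\Lambda_h/c_h$. Since $\beta_h$ is $c_h$-Lipschitz, so is $\mathcal D_h$. This is therefore a behaviour of the fluid model.

Let $M_h$ be the total untagged traffic that enters at nodes $1,\dots,h$. We prove by induction that, whenever the arguments are finite,

$$\mathcal A_h(p_h(x))\le M_h-x,\qquad \mathcal D_h\big(d_h(x)-\ell_h(x)/c_h\big)\le M_h-x. \tag{19}$$

Let $y$ attain the maximum in (6). For $h\ge2$, the induction hypothesis and $\ell_{h-1}\le\Lambda_{h-1}$ show that at most $M_{h-1}-y$ bits arrive from node $h-1$ before $p_h(x)$. For every $h$, at least $x-y$ untagged bits of the flows of $\mathcal F_h$ arrive at or after $p_h(x)$. For $h=1$, the tagged packet also arrives at or after $p_1(x)$. This gives the first inequality.

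By (3), whenever $p_h(x+z)$ is finite,

$$\mathcal D_h\big(p_h(x+z)+\beta_h^\uparrow(z)\big)\le\mathcal A_h(p_h(x+z))+z\le M_h-x.$$

This gives the second inequality, because the supremum in (7) has finitely many finite terms.

Now take $x=0$ in (19). Inductively, no tagged bit reaches node $h$ before $\theta_h$, so the tagged bits can be queued last at every node. None of them has left node $H$ by time $\Delta(L_f)-L_f/c_H$. The output rate is at most $c_H$, so the last of them leaves no earlier than $\Delta(L_f)$. ∎

### I. Proof of Proposition 3

Let $T>0$. The flow has packet lengths between $1$ and $L=H$, and sends at most two packets per sliding interval $\tau=HT+2L/c$. Every node has line rate $c$ and the $c$-Lipschitz service curve

$$\beta(t)=\max\{\min(ct,1),\ c(t-T)\}.$$

Thus $\beta^\uparrow(0)=0$, and $\beta^\uparrow(x)=T+x/c$ for $x\ge1$.

A chain with span $t$ involves at most $2j+1$ untagged packets, where $j=\lfloor t/\tau\rfloor$. If $j=0$, it has at most one stop, and its value is at most $T+(H+1)L/c$. If $j\ge1$, its value is at most

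$$HT+(2j+1+H)L/c-j\tau\le(H+1)L/c.$$

By Lemma 3 and Theorem 2, $\Delta(L)=W_f\le T+(H+1)L/c$.

(i) Release two packets of length $L$ together. Let the nodes before $h$ be work-conserving at rate $c$, which is allowed because $\beta(t)\le ct$. The two packets reach node $h$ at most $L/c$ apart. If node $h$ is lazy, the second one waits there for at least $T$. So the worst-case delays of the nodes sum to at least $HT$.

(ii) The bit-level curve allows a burst of $H$ packets of length $1$ followed by a tagged packet of length $L$. This input has a chain with span $0$ in which every node is a stop. With lazy nodes, the delay is at least $HT$.

Finally, $HT/\big(T+(H+1)L/c\big)\to H$ as $T\to\infty$. ∎
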